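# A note on critical-set facets for cardinality- and matroid-constrained linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kozyreff and de Farias characterized when a maximal critical-set inequality defines a facet of the polytope given by one covering row and a cardinality constraint, assuming nonnegative data and an ordering condition. We extend their theorem to an arbitrary matroid constraint on the support, a row with arbitrary signs, and any mixture of continuous and binary variables. For every supporting inequality with 0-1 coefficients and integer right-hand side, we obtain the exact dimension of its face from the components of a graph that can be built in polynomial time. For a cardinality constraint with continuous variables and a nonnegative row, we then determine exactly when these inequalities and the row describe the convex hull, provided that no set of the maximum allowed size has weight equal to the right-hand side. Finally, for continuous variables and a nonnegative row, we lift critical-set inequalities to inequalities with coefficients of both signs, and we give conditions for these to define facets.

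**Keywords:** Cardinality constraint; Matroid; Mixed-integer programming; Polyhedral combinatorics; Facet; Lifting

## 1. Introduction

Let $N=\{1,\dots,n\}$. In a *cardinality-constrained linear program* (CCLP), a linear function is maximized over the points of $[0,1]^n$ that satisfy a system of linear inequalities and have at most $K$ nonzero components. Cutting planes for CCLP can be derived from a single row of the system,

$$ax=\sum_{j\in N}a_jx_j\ge b. \tag{1}$$

A model may also limit the number of nonzero variables in several disjoint or nested groups, such as the sectors of a portfolio. Such limits define a matroid. We therefore fix a matroid $\mathcal M=(N,\mathcal I)$, a set $R\subseteq N$ of continuous variables, and arbitrary $a\in\mathbb R^n$ and $b\in\mathbb R$. We study $P=\operatorname{conv}(S)$, where

$$S=\{x\in[0,1]^n:\ ax\ge b,\ \operatorname{supp}(x)\in\mathcal I,\ x_j\in\{0,1\}\ \forall j\notin R\}.$$

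Our subject is the inequality

$$\sum_{j\in C}x_j\le r, \tag{2}$$

where $C\subseteq N$ and $r$ is an integer. The following two assumptions are in force only where we say so.

**Assumption 1.** $R=N$, $\mathcal I=\{I\subseteq N:|I|\le K\}$ with $1\le K\le n-1$, and $a_1\ge\dots\ge a_n$.

**Assumption 2.** $a_j\ge 0$ for all $j\in N$.

Under both assumptions, Bienstock (1996) introduced *critical-set inequalities*, which have the form (2). Kozyreff and de Farias (2015) generalized them. Their Proposition 6 gives necessary and sufficient facet conditions when $P$ is full-dimensional and $C$ is a maximal critical set satisfying an ordering condition. The case $a<0$ was treated by de Farias and Nemhauser (2003). Later, Kim, Tawarmalani, and Richard (2019) derived cuts for CCLP from a different relaxation, based on the simplex tableau.

For binary variables, the facets of the form (2) are known for a matroid without a row (Edmonds, 1970), and for a knapsack row without a matroid (Balas, 1975; Hammer, Johnson, & Peled, 1975; Wolsey, 1975). Chen and Zhu (2022) extended the latter result to a polynomial facet test for inequalities with a fixed number of distinct positive coefficients, again without a matroid. Sherali and Lee (1995) and Zeng and Richard (2011) studied lifted covers for a knapsack with a partition matroid. Maurras and Stephan (2009) studied matroids with restrictions on the total cardinality. For general independence systems, connectivity of a "critical graph" is a sufficient condition for (2) to define a facet (Chvátal, 1975; Laurent, 1989).

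Our main result, Theorem 1, is a connectivity condition that is necessary and sufficient for every matroid, every row, and every $R$. It needs neither maximality nor an ordering condition, and it gives the dimension of the face even when the face is not a facet or $P$ is not full-dimensional. We are not aware of an earlier characterization for a general matroid together with a general row, even for binary variables. Theorems 2 and 3 add to what is known in the original setting of Assumptions 1 and 2.

We write $x(A)=\sum_{j\in A}x_j$ and $\overline A=N\setminus A$, and we call $a(A)$ the *weight* of $A$. The incidence vector of $A$ is $\mathbf 1_A$, and $e_j=\mathbf 1_{\{j\}}$. The set $A_t$ consists of the $\min\{t,|A|\}$ smallest indices in $A$. We abbreviate $(A\setminus\{i\})\cup\{j\}$ to $A-i+j$. Unless stated otherwise, an empty maximum is $-\infty$ and an empty minimum is $+\infty$.

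Section 2 settles validity. Section 3 proves the dimension formula and specializes it to CCLP. Section 4 studies when the inequalities (2) suffice to describe $P$. Section 5 lifts them, and Section 6 lists open questions.

## 2. Valid inequalities

Fix $C\subseteq N$ and let $\chi=\mathbf 1_C$. For an integer $k$ and $j\in N$, define

$$g(k)=\max\{a(J):J\in\mathcal I,\ |J\cap C|=k\},$$

$$g_j(k)=\max\{a(J):j\notin J,\ J+j\in\mathcal I,\ |J\cap C|=k\}.$$

We use an extra index $0$, with $a_0=\chi_0=0$ and $e_0=0$. Adding $0$ to a set, or removing it, has no effect.

**Definition 1.** An *exchange* of $I\in\mathcal I$ is a pair $(i,j)$ with $i\in I\cup\{0\}$, $j\in\overline I\cup\{0\}$ and $I-i+j\in\mathcal I$. Its *vector* is $e_j-e_i$ and its *loss* is $a_i-a_j$. It is *up*, *level* or *down* according as $\chi_j-\chi_i$ equals $1$, $0$ or $-1$.

The next two lemmas adapt known facts about bases. The second is essentially due to Gabow and Tarjan (1984).

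**Lemma 1.** *Let $I\in\mathcal I$.*

*(a) For every $J\in\mathcal I$, the vector $\mathbf 1_J-\mathbf 1_I$ is a sum of vectors of exchanges of $I$.*

*(b) Let $(i,j)$ be an up exchange and $(i',j')$ a down exchange of $I$. Then either $I-i-i'+j+j'\in\mathcal I$, or both $(i,j')$ and $(i',j)$ are level exchanges of $I$.*

**Proof.** Add $n+2$ new elements to $\mathcal M$ as coloops, and truncate to rank $n+1$. The bases of the resulting matroid are the $(n+1)$-sets whose intersection with $N$ is in $\mathcal I$. Extend $I$ by new elements to a basis $B$. It contains some new element and misses another. If all new elements are written as $0$, the exchanges of $I$ are exactly the single swaps that turn $B$ into a basis.

By Brualdi (1969), for any bases $B,B'$ there is a bijection $\pi:B\setminus B'\to B'\setminus B$ such that every $B-i+\pi(i)$ is a basis. This gives (a).

In (b), $i\ne i'$ and $j\ne j'$, because $i',j\in C$ and $i,j'\notin C$. Suppose that $B-i+j'$ is not a basis. Then the unique circuit in $B+j'$ avoids $i$, so it is also the unique circuit in $(B-i+j)+j'$. It contains $i'$, and hence $B-i-i'+j+j'$ is a basis. The case in which $B-i'+j$ is not a basis is symmetric. □

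**Lemma 2.** *Let $I$ attain $g(k)$. Let $\ell^+$ and $\ell^-$ be the least losses of an up and of a down exchange of $I$.*

*(a) Every level exchange of $I$ has nonnegative loss, and $\ell^++\ell^-\ge0$.*

*(b) $g(k+1)=g(k)-\ell^+$ and $g(k-1)=g(k)-\ell^-$.*

*Consequently, $g$ is concave on $\{0,\dots,\operatorname{rank}(C)\}$, the set on which it is finite.*

**Proof.** The first claim of (a) follows from the optimality of $I$. The second then follows in either case of Lemma 1(b).

An up exchange of least loss shows that $g(k+1)\ge g(k)-\ell^+$. Conversely, let $J\in\mathcal I$ with $|J\cap C|=k+1$. The sum in Lemma 1(a) can be grouped into one up exchange, some up-down pairs, and some level exchanges. By (a), $a(I)-a(J)\ge\ell^+$. The argument for $g(k-1)$ is the same. □

**Proposition 1.** *Suppose that $g(r)\ge b$.*

*(a) $x(C)\le r$ is valid for $P$ iff $g(r+1)<b$ and $g_j(r)\le b$ for all $j\in C\cap R$.*

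*(b) $x(C)\ge r$ is valid for $P$ iff $g(r-1)<b$ and $g_j(r-1)+a_j\le b$ for all $j\in C\cap R$.*

**Proof.** (a) If $g(r+1)\ge b$, a 0-1 point of $S$ violates the inequality. If $j\in C\cap R$ and $J$ attains $g_j(r)>b$, then $\mathbf 1_J+\varepsilon e_j\in S$ violates it for small $\varepsilon>0$.

Now assume the conditions. By concavity, $g(k)<b$ for all $k>r$. Suppose that $x\in S$ and $x(C)>r$. The polytope

$$\{y\in[0,1]^n:\ y(C)\ge r,\ y_j=x_j\text{ whenever }x_j\in\{0,1\}\}$$

is integral. Write $x$ as a convex combination, with positive multipliers, of vertices $\mathbf 1_J$ of this polytope. Each $J$ lies in $\operatorname{supp}(x)$, so it is independent. If $|J\cap C|>r$, which happens at least once, then $a(J)<b$. If $|J\cap C|=r$, then some $j\in C\setminus J$ has $0<x_j<1$. Thus $j\in R$ and $a(J)\le g_j(r)\le b$. It follows that $ax<b$, a contradiction.

(b) For necessity, argue as in (a) with $\mathbf 1_J+(1-\varepsilon)e_j$, where $J$ attains $g_j(r-1)$. For sufficiency, let $x(C)<r$ and decompose $x$ using the constraint $y(C)\le r$. Sets with $|J\cap C|<r$ have weight below $b$ by concavity. A set with $|J\cap C|=r$ contains some $j\in C$ with $0<x_j<1$, so $a(J)\le g_j(r-1)+a_j\le b$. Again $ax<b$. □

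**Proposition 2.** *Every nonintegral vertex of $P$ has the form $x=\mathbf 1_J+\theta e_j$, where $0<\theta<1$, $j\in R\setminus J$, $J+j\in\mathcal I$, $a_j\ne0$ and $ax=b$.*

**Proof.** The set $S$ is a finite union of polytopes, so $P$ is a polytope whose vertices lie in $S$. If $x\in S$ has two fractional components, they can be perturbed in two opposite directions without changing $ax$. A single fractional component $x_j$ can be perturbed both ways if $a_j=0$ or $ax>b$. □

Hence a supporting hyperplane $x(C)=\beta$ with $\beta\notin\mathbb Z$ meets $P$ only where $ax=b$. When $P$ is full-dimensional, taking $r$ to be an integer thus excludes no facet other than (1).

## 3. Facets from critical-set inequalities

Suppose that $g(r)\ge b$, and let $I$ be any set attaining $g(r)$.

**Definition 2.** An exchange $(i,j)$ of $I$ is *admissible* if

$$g(r+\chi_i-\chi_j)-a_i+a_j\ge b. \tag{3}$$

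An index $j\in R\setminus C$ is *free* if $g_j(r)+\max\{a_j,0\}>b$. The graph $G$ has vertex set $N\cup\{0\}$, an edge $ij$ for each admissible exchange $(i,j)$, and an edge $0j$ for each free index $j$. An edge is *crossing* if exactly one of its ends is in $C$.

**Theorem 1.** *Let $\mathcal M$, $R$, $a$ and $b$ be arbitrary. Let $r$ be an integer such that $x(C)\le r$ or $x(C)\ge r$ is valid for $P$, and let $F=\{x\in P:x(C)=r\}$. Then $F\ne\emptyset$ iff $g(r)\ge b$. In that case, if $G$ has $\kappa$ components,*

$$\dim F=\begin{cases}n-\kappa&\text{if $G$ has a crossing edge,}\\ n-\kappa+1&\text{otherwise.}\end{cases} \tag{4}$$

*In particular, if $P$ is full-dimensional and $C\neq\emptyset$, then $F$ is a facet iff $g(r)\ge b$ and $G$ is either connected or has exactly the two components $C$ and $\overline C\cup\{0\}$.*

**Proof.** Call $J\in\mathcal I$ *tight* if $|J\cap C|=r$ and $a(J)\ge b$. The 0-1 points of $F$ are the incidence vectors of the tight sets. Let $\mathbf 1_J+\theta e_j$ be a nonintegral vertex of $F$, as in Proposition 2. Since $r$ is an integer, $j\notin C$. Since $a_j\ne0$, one of $J$ and $J+j$ has weight greater than $b$. That set is tight, and $j$ is free. In particular, $F\ne\emptyset$ iff $g(r)\ge b$.

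Let $\sigma=g(r)-b\ge0$. By Lemma 2(b), an exchange of $I$ with loss $\ell$ is admissible iff

$$\ell\le\sigma\ \text{ (level)},\qquad \ell+\ell^-\le\sigma\ \text{ (up)},\qquad \ell+\ell^+\le\sigma\ \text{ (down)}. \tag{5}$$

For $\gamma\in\mathbb R^n$, put $\gamma_0=0$. Define the linear spaces

$$\Gamma=\{\gamma:\gamma x\text{ is constant on }F\},\qquad W=\{\gamma:\gamma_i=\gamma_j\text{ for every edge }ij\text{ of }G\}.$$

We have $\dim F=n-\dim\Gamma$ and $\dim W=\kappa-1$. Moreover, $\chi\in W$ iff no edge is crossing. To prove (4), it therefore suffices to show that $\Gamma=W+\mathbb R\chi$.

*The inclusion $W+\mathbb R\chi\subseteq\Gamma$.* Clearly $\chi\in\Gamma$. Let $\gamma\in W$ and let $J$ be tight. Decompose $\mathbf 1_J-\mathbf 1_I$ by Lemma 1(a). The numbers of up and down exchanges are equal, so we can group the terms into single level exchanges and up-down pairs. By Lemma 2(a), each group has nonnegative loss. The losses add up to $a(I)-a(J)\le\sigma$, so each group has loss at most $\sigma$. By (5), every exchange in the decomposition is admissible. Hence $\gamma(J)=\gamma(I)$.

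A nonintegral vertex of $F$ differs from the vector of a tight set only in a free component $j$, and $\gamma_j=\gamma_0=0$. So $\gamma x=\gamma(I)$ at all vertices of $F$, and $\gamma\in\Gamma$.

*The inclusion $\Gamma\subseteq W+\mathbb R\chi$.* Let $\gamma\in\Gamma$. If $j$ is free and $J$ attains $g_j(r)$, then the segment from $\mathbf 1_J$ to $\mathbf 1_{J+j}$ has a piece of positive length in $F$. Thus $\gamma_j=0$. If $(i,j)$ is an admissible level exchange, then $I-i+j$ is tight, so $\gamma_i=\gamma_j$. If there is no crossing edge, this shows that $\gamma\in W$.

Next, let $(i,j)$ be an up exchange and $(i',j')$ a down exchange, with total loss at most $\sigma$. We claim that

$$(\gamma_j-\gamma_i)+(\gamma_{j'}-\gamma_{i'})=0. \tag{6}$$

If $I-i-i'+j+j'$ is independent, it is tight, and (6) follows. Otherwise, by Lemma 1(b), $(i,j')$ and $(i',j)$ are level exchanges. Their losses are nonnegative and add up to at most $\sigma$, so both are admissible. Then $\gamma_i=\gamma_{j'}$ and $\gamma_{i'}=\gamma_j$, which again gives (6).

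Suppose now that a crossing edge exists. By (5), $\ell^++\ell^-\le\sigma$. Let $v^+$ and $v^-$ be the vectors of an up and a down exchange of least loss. By (6), $\gamma v^+=\lambda$ and $\gamma v^-=-\lambda$ for some $\lambda$. Pairing any admissible up exchange $(i,j)$ with $v^-$ in (6) gives $\gamma_j-\gamma_i=\lambda$. Pairing any admissible down exchange $(i,j)$ with $v^+$ gives $\gamma_j-\gamma_i=-\lambda$. Thus $\gamma_j-\gamma_i=\lambda(\chi_j-\chi_i)$ on every edge of $G$, that is, $\gamma-\lambda\chi\in W$.

The last assertion follows by setting $\dim F=n-1$ in (4). □

Taking $C=\emptyset$ and $r=0$ gives $\dim P$. So (4) also decides whether $F$ is a facet when $P$ is not full-dimensional.

The test is polynomial. The greedy algorithm gives a set attaining $g(0)$. By Lemma 2(b), repeated up exchanges of least loss give sets attaining all other finite values of $g$. The function $g_j$ is the function $g$ of the contraction $\mathcal M/j$, or is $-\infty$ if $j$ is a loop. Proposition 1 and Theorem 1 can therefore be applied with $O(n^4)$ independence tests, additions and comparisons.

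**Example 1.** Let $R=N=\{1,2,3,4\}$, let (1) be $9x_1+6x_2+4x_3+x_4\ge8$, and allow one nonzero variable in each of $\{1,2\}$ and $\{3,4\}$. For $C=\{2,4\}$ we have $g(0)=13$, $g(1)=10$, $g(2)=7$, $g_2(1)=1$ and $g_4(1)=6$. Hence $x_2+x_4\le1$ is valid. Take $I=\{1,4\}$. The indices $1$ and $3$ are free, and the exchanges $(1,2)$ and $(4,3)$ are admissible. So $G$ is the path $2,1,0,3,4$, and the inequality defines a facet. Here $C$ spans no edge, and neither of the two exchanges yields a tight set on its own.

**Example 2.** Let $R=\emptyset$, $a=0$ and $b=0$, and let $\mathcal M$ be loopless. Let $C\neq\emptyset$, let $r=\operatorname{rank}(C)$, and let $I$ be a basis of $C$. Since $g(r+1)=-\infty$, no edge is crossing. An index $j\notin C$ is adjacent to $0$ if it is outside the closure of $C$, and is isolated otherwise. On $C$, $G$ is the fundamental-circuit graph of $\mathcal M|C$, which is connected iff $\mathcal M|C$ is (Krogdahl, 1977). We recover the theorem of Edmonds (1970): (2) defines a facet iff $C$ is closed and inseparable.

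For a cardinality constraint, the criterion has a closed form, whatever the signs of $a$ and $b$.

**Proposition 3.** *Let Assumption 1 hold and let $P$ be full-dimensional. Let $2\le d\le K$ and $C\subsetneq N$ with $|C|\ge d$. Then $x(C)\le d-1$ is valid and defines a facet not contained in $\{x:ax=b\}$ iff*

*(i) $a(\overline C_{K-d+1})+a(C_d)-a_{\min(C)}\ge b$;*

*(ii) $a(\overline C_{K-d+1})+a(C_{d-2})+a_{\max(C)}\ge b$;*

*(iii) $a(\overline C_{K-d+1})+a(C_{d-1})>b$;*

*(iv) $a(\overline C_{K-d})+a(C_{d-1})+a_{\max(\overline C)}\ge b$;*

*(v) $a(\overline C_{K-d})+a(C_d)<b$ and $a(\overline C_{K-d})+a(C_{d-1})\le b$.*

*These conditions imply $\max(\overline C_{K-d+1})<\min(C)$.*

**Proof.** Put $r=d-1$, $Z=\overline C_{K-r}$, $p=\max(Z)$ and $I=Z\cup C_r$. By Proposition 2, if (2) is valid, its face contains a point with $ax>b$ iff $g(r)>b$. We first show that (2) is valid with $g(r)>b$ iff (iii) and (v) hold.

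Suppose that (2) is valid and $g(r)>b$. Then

$$J\in\mathcal I,\quad |J\cap C|=r,\quad a(J)>b\quad\Longrightarrow\quad|J|=K, \tag{7}$$

since otherwise $g_j(r)>b$ for $j\in C\setminus J$. Hence $|I|=K$ and $I$ attains $g(r)$, which gives (iii). The two parts of (v) follow from validity and from (7).

Conversely, (iii) and the second part of (v) give $|Z|=K-r$ and $a_p>0$. So all weights in $Z$ are positive. It follows that $g(r)=a(I)$, that $g(r+1)=a(\overline C_{K-d})+a(C_d)$, and that $g_j(r)\le a(\overline C_{K-d})+a(C_r)$ for all $j\in C$. By Proposition 1, (2) is valid.

Assume now (iii) and (v), and build $G$ from $I$. Let $G'$ be $G$ without its crossing edges. Since $|I|=K$, an up exchange $(i,j)$ has $i\ne0$. So for any down exchange $(i',j')$, both $(i,j')$ and $(i',j)$ are level exchanges, and both are admissible if the total loss is at most $\sigma$. Pair each admissible up or down exchange with an opposite exchange of least loss, and pair the two exchanges of least loss with each other. This shows that the crossing edges, if any, all join the same two components of $G'$. By (4), (2) defines a facet iff $G'$ is connected on $C$ and on $\overline C\cup\{0\}$.

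On $C$, $G'$ joins $i\in C_r$ to $j\in C\setminus C_r$ iff $a_i-a_j\le\sigma$. This bipartite graph has nested neighborhoods, so it is connected iff it has no isolated vertex. That happens iff $\min(C)$ is adjacent to $\max(C_d)$ and $\max(C)$ is adjacent to $\max(C_r)$. These are (i) and (ii).

Every index in $Z$ is free. Let $j\in\overline C\setminus Z$. If $a(I)-a_p+a_j\ge b$, then $j$ is adjacent to $p$. Otherwise $j$ is in no admissible level exchange, and by (7) it is not free, so it is isolated in $G'$. Hence $G'$ is connected on $\overline C\cup\{0\}$ iff (iv) holds. (If $\overline C=Z$, then (iv) follows from (iii).)

Finally, (i) and the first part of (v) give $a_p>a_{\min(C)}$, so $p<\min(C)$. □

Proposition 6 of Kozyreff and de Farias (2015) is a special case. They call $C$ *$d$-critical* if the first part of (v) holds. In their setting $a\ge0$ and $a\neq0$, so the second part follows from the first, and (2) cannot define the same facet as (1). Suppose that $C$ is maximal $d$-critical and (iii) holds, and let $j=\max(\overline C)$. If $j\notin Z$, then, as $C+j$ is not $d$-critical, we must have $(C+j)_d=C_{d-1}+j$, and (iv) holds. Only (i)–(iii) remain, and these are their conditions. Their ordering hypothesis is the last conclusion of Proposition 3.

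## 4. Complete descriptions

In this section Assumptions 1 and 2 hold and $S\ne\emptyset$. Let $\mathcal F$ be the family of $K$-subsets of $N$ of weight at least $b$. Every $K$-set containing the support of a point of $S$ belongs to $\mathcal F$.

For $k=1,\dots,K$, let $t_k$ be the largest value of the $k$-th smallest index of a member of $\mathcal F$. Explicitly, $t_k$ is the largest $t\in\{k,\dots,n-K+k\}$ such that

$$\sum_{j=1}^{k-1}a_j+\sum_{j=t}^{t+K-k}a_j\ge b.$$

Then $t_1<\dots<t_K$. Put $t_0=0$ and $T=\{t_1,\dots,t_K\}$. The condition $T\in\mathcal F$ is familiar from the theory of shifted and threshold matroids, where it expresses that $\mathcal F$ is the family of bases of a matroid (see Ardila, 2003; Partida, 2024). We show that it also governs the description of $P$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $S\neq\emptyset$.*

*(a) If $a(T)\ge b$, then $P$ is described by $0\le x\le1$, (1), and*

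$$\sum_{j>t_k}x_j\le K-k,\qquad k=0,\dots,K. \tag{8}$$

*(b) Suppose that no $K$-set has weight exactly $b$. If $P$ is described by $x\ge0$, (1), and inequalities $\alpha x\le\beta$ with $\alpha\ge0$, then $a(T)\ge b$.*

*Thus, when no $K$-set has weight $b$, the valid inequalities (2) describe $P$ together with (1) and $x\ge0$ iff $a(T)\ge b$.*

**Proof.** (a) A member of $\mathcal F$ has at most $K-k$ indices above $t_k$, so (8) is valid. Let $Q$ be the polytope given by $0\le x\le1$ and (8). The rows of (8) have consecutive ones, so $Q$ is integral. If $\mathbf 1_J\in Q$ and $|J|=K$, then the $k$-th smallest index of $J$ is at most $t_k$ for every $k$. Hence $a(J)\ge a(T)\ge b$.

Let $x$ be a vertex of $Q\cap\{x:ax\ge b\}$. We must show that $|\operatorname{supp}(x)|\le K$. This is clear if $x$ is a vertex of $Q$. Otherwise $x$ lies on an edge of $Q$ with ends $y,y'$ such that $ay<b<ay'$. By the previous paragraph, $y$ has at most $K-1$ nonzero components.

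The sets in (8) are nested. So the directions of any face of $Q$ are obtained by setting to zero some components and the sums over some disjoint blocks. Such a space is spanned by vectors of the forms $e_j$ and $e_j-e_i$. Thus $y'-y$ is a multiple of one such vector, and $y'$ has at most one nonzero component outside $\operatorname{supp}(y)$. Hence $|\operatorname{supp}(x)|\le K$.

(b) Let $A,B\in\mathcal F$ and $j\in B\setminus A$. Consider

$$x=(1-\varepsilon)\mathbf 1_A+\varepsilon\mathbf 1_{(A\cap B)+j}.$$

Since $a(A)>b$, $x$ satisfies (1) for small $\varepsilon>0$. Also $0\le x\le(1-\varepsilon)\mathbf 1_A+\varepsilon\mathbf 1_B\in P$, so $x$ satisfies every valid inequality with $\alpha\ge0$. By hypothesis, $x\in P$.

Write $x$ as a convex combination of points of $S$ with positive multipliers. One of them, $y$, has $y_j>0$. It equals $1$ on $A\cap B$, and its support lies in $A+j$. By the cardinality constraint, $y_i=0$ for some $i\in A\setminus B$. Therefore $A-i+j\in\mathcal F$.

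This is the basis exchange axiom for the complements of the members of $\mathcal F$. By matroid duality, $\mathcal F$ is the family of bases of a matroid. By Gale (1968), a matroid on an ordered set has a basis whose $k$-th smallest element is, for every $k$, at least that of any other basis. This basis is $T$, so $a(T)\ge b$. □

The hypothesis in (b) can always be met by decreasing $b$ slightly, which leaves $\mathcal F$ unchanged. It cannot simply be dropped.

**Example 3.** Let $K=2$ and let (1) be $3x_1+2x_2+2x_3+x_4\ge4$. Then $T=\{2,4\}$ and $a(T)<b$. Nevertheless, $P$ is described by the bounds, (1), $x(N)\le2$, $x_2+x_4\le1$ and $x_3+x_4\le1$. Indeed, let $x$ satisfy this system and let $\lambda=\max\{0,x_2+x_3+x_4-1\}$. Then $x=\lambda(0,1,1,0)+(1-\lambda)y$ for some $y\in[0,1]^4$ with $y_2+y_3+y_4\le1$ and $ay\ge4$. The edge argument in (a) shows that $y\in P$.

## 5. Lifted critical-set inequalities

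Theorem 2(b) shows that inequalities with negative coefficients are needed in general, beyond (1) and $x\ge0$. We obtain such inequalities by lifting. The ratio formula for lifting one continuous variable is standard (see de Farias & Nemhauser, 2003), and Kozyreff and de Farias (2015) lift surrogate cardinality constraints. Here we start from (2) and lift a whole set of variables at once.

Let $R=N$ and let Assumption 2 hold. Let $C$ and $D$ be disjoint nonempty subsets of $N$, and let $r\ge0$. Suppose that (2) is valid for $P^0=\{x\in P:x_j=0\ \forall j\in D\}$, and let $F^0$ be the face of $P^0$ that it defines. As $P^0$ is the polytope associated with $\mathcal M\setminus D$, Theorem 1 gives $\dim F^0$. For $j\in D$, let

$$\rho_j=\max\left\{\frac{|J\cap C|-r}{b-a(J)}:\ J\subseteq\overline D,\ J+j\in\mathcal I,\ |J\cap C|>r\right\}. \tag{9}$$

The denominators are positive, because (2) is valid for $P^0$. Let $h_j$ be the least value of $b-a(J)$ over the maximizers. If no set $J$ qualifies, put $\rho_j=0$ and $h_j=+\infty$. For each value of $|J\cap C|$ only a heaviest $J$ matters, so Lemma 2 yields $\rho_j$ and $h_j$ in polynomial time.

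**Theorem 3.** *In this setting, the inequality*

$$\sum_{j\in C}x_j-\sum_{j\in D}\rho_ja_jx_j\le r \tag{10}$$

*is valid for $P$. If $P$ is full-dimensional, the following also hold.*

*(a) If $\dim F^0=n-|D|-1$ and $a_j\ge h_j$ for all $j\in D$, then (10) defines a facet.*

*(b) Let Assumption 1 hold, with all $a_j>0$, $|\overline D|\ge K-1$ and $r<\min\{|C|,K-1\}$. Then the second condition in (a) is necessary for (10) to define a facet. If the maximizer in (9) is unique, both conditions are necessary.*

**Proof.** Let $x\in S$, $J=\operatorname{supp}(x)\setminus D$ and $E=\operatorname{supp}(x)\cap D$. If $|J\cap C|\le r$, then (10) holds. Otherwise $a(J)<b$, and $J$ qualifies in (9) for every $j\in E$. By (1), $\sum_{j\in E}a_jx_j\ge b-a(J)$. Hence

$$\sum_{j\in E}\rho_ja_jx_j\ \ge\ \frac{|J\cap C|-r}{b-a(J)}\sum_{j\in E}a_jx_j\ \ge\ |J\cap C|-r\ \ge\ x(C)-r. \tag{11}$$

(a) For $j\in D$, choose a maximizer $J$ with $b-a(J)=h_j$. The point $\mathbf 1_J+(h_j/a_j)e_j$ belongs to $S$ and satisfies (10) at equality. Its only nonzero component in $D$ is $j$. Together with $n-|D|$ affinely independent points of $F^0$, these give $n$ affinely independent points on the face.

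(b) Here the family of sets in (9) is nonempty and does not depend on $j$, so the $\rho_j$ are equal and positive. Let $x\in S$ satisfy (10) at equality, with $x_j>0$ for some $j\in D$. Then $x(C)>r$, and equality holds throughout (11). So $J$ is a maximizer and $\sum_{i\in E}a_ix_i=b-a(J)$. Since all weights are positive, (1) forces $x_i=1$ for all $i\in J$.

If $|J|<K-1$, adding another index of $\overline D$ to $J$ would increase the ratio in (9). Hence $|J|=K-1$ and $E=\{j\}$, so that

$$x=\mathbf 1_J+\frac{b-a(J)}{a_j}\,e_j.$$

In particular, $a_j\ge h_j$. A facet defined by (10) is not contained in $\{x:x_j=0\}$, so it contains such a point for every $j\in D$. If the maximizer is unique, there is only one such point for each $j$. Then $n-1\le\dim F^0+|D|$, and equality holds because $F^0$ lies in the hyperplane $x(C)=r$ of $\mathbb R^{\overline D}$. □

**Example 4.** Take Example 2 of Kozyreff and de Farias (2015), in which $a=(11,10,8,7,6,5,2,1)$, $b=23$ and $K=4$. Let $D=\{1\}$. Both $P$ and $P^0\subseteq\mathbb R^7$ are full-dimensional. By Proposition 3, $x_7+x_8\le1$ and $x_5+x_6+x_8\le2$ define facets of $P^0$. Neither is valid for $P$. The maximizers in (9) are $\{2,7,8\}$, with $h_1=10$, and $\{5,6,8\}$, with $h_1=11$. Since $a_1=11$, Theorem 3 shows that

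$$-11x_1+10x_7+10x_8\le10\qquad\text{and}\qquad -x_1+x_5+x_6+x_8\le2$$

define facets of $P$.

## 6. Conclusions and further research

For one row and any matroid, Proposition 1 and Theorem 1 decide in polynomial time whether an inequality with 0-1 coefficients and integer right-hand side supports $P$, and give the dimension of its face. We leave three questions open. The first is whether Theorem 1 has an analogue, for general matroids, when the inequality has three or more distinct coefficients. The second is to complete Theorem 2(b) when some $K$-set has weight exactly $b$. The third is how to separate (2) and (10) effectively within branch-and-cut, which we have not tested.
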